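# A short proof of the oracle inequalities for random-effects densities in the linear mixed-effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mabon (2014) established oracle inequalities for penalized deconvolution estimators of the random-effects densities in the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$ with unknown error distribution. We give a short, self-contained proof for the same estimators, cutoffs and penalties, numerical constants included. It uses Hoeffding's inequality at a fixed frequency and one second-moment computation. Talagrand's inequality and uniform bounds on empirical characteristic functions are not needed. The result holds for every square-integrable density and every positive threshold constant. The constant in the bound does not depend on the densities or on the sample sizes.

**Keywords.** Oracle inequality. Deconvolution. Unknown error distribution. Random effects. Model selection. Hoeffding's inequality.

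## 1. Introduction

In a linear mixed-effects model, each of $N$ individuals follows a random straight line, which is measured with error at $J$ times:
$$
Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}
$$
The densities $f_\alpha$ and $f_\beta$ of the intercept and the slope are to be estimated, and the error density $f_\varepsilon$ is unknown. We work under the hypotheses of Mabon (2014).

- **(A1)** $t_j=j\Delta$ for a known $\Delta>0$, and $J\ge6$.
- **(A2)** The errors are i.i.d., and their characteristic function has no real zero.
- **(A3)** The pairs $(\alpha_k,\beta_k)$ are i.i.d., with marginal densities $f_\alpha$ and $f_\beta$.
- **(A4)** The family of these pairs is independent of the family of errors.

As in that paper, $J$ is even; otherwise the last measurement is discarded. We take $N\ge2$, so that the estimators are defined. The density being estimated is square integrable, so that the risk is finite.

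Nonparametric estimation in Model (1) was studied by Comte and Samson (2012) and Dion (2014). For deconvolution with an estimated error distribution, truncation of the denominator and moment bounds for its reciprocal go back to Neumann (1997). Data-driven cutoffs were analysed by Comte and Lacour (2011), Johannes and Schwarz (2013), and Kappus and Mabon (2014). Building on the last paper, Mabon (2014, Theorems 3.1 and 3.2) obtained oracle inequalities for $f_\alpha$ and $f_\beta$ with no condition on the decay of the error characteristic function.

The inequality for $f_\beta$ is the main result of that paper, and we know of no other proof of it. The original proof controls the estimated error characteristic function on the whole real line. For this it relies on the weighted empirical process bound of Neumann and Reiß (2009) and on a uniform deviation inequality of Kappus (2014). It also uses Talagrand's inequality, a lemma on reciprocals based on Rosenthal's inequality, and an exceptional event for each pair of cutoffs.

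Two observations allow us to remove all of these steps.

1. Estimating the error distribution multiplies the Fourier transform of the target by a random factor whose second moment is bounded at each frequency. Beyond a fixed cutoff, the product therefore costs only a constant times the squared bias. The penalty does not have to dominate it, and no supremum over frequencies arises.
2. The sampling error of the random effects needs to be controlled only at dyadic cutoffs. A variance bound then leaves a remainder of order $\|f_\beta\|^2(\log N)/N$, which the right-hand side of the oracle inequality already absorbs.

Several ingredients come from earlier work. We keep from Mabon (2014) the splitting of the numerator (her Equation (29)), the two-case comparison of cutoffs, and the conditional treatment of the measurement errors (her Lemma 5.6). Centring an estimator at its conditional mean given the noise sample is a known device; see Johannes and Schwarz (2013) and Brenner Miguel, Johannes and Siebel (2023). Our second-moment computation is the classical one for a degenerate $U$-statistic, and Efromovich (2008) makes similar computations for square-integrable densities. Duval and Kappus (2018) base an adaptation proof on Hoeffding's inequality, for a different selection rule with known noise and a logarithmic loss. None of the results of these papers is used below.

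Section 2 recalls the estimators, and Section 3 states the oracle inequalities. Section 4 proves them. Appendix A gives the form of Hoeffding's inequality that we use.

## 2. Statistical model and estimation procedure

### 2.1. Notations

Write $a\vee b=\max(a,b)$, $a_+=a\vee0$ and $\varphi^*(u)=\int e^{iux}\varphi(x)\,dx$. Put
$$
d\nu(u)=\frac{du}{2\pi},\qquad B_m=[-\pi m,\pi m].
$$
Then $\nu(B_m)=m$, and the $\mathbb L^2$ norm satisfies $\|\varphi\|^2=\int|\varphi^*|^2d\nu$. For a density $f$, let $f_m$ be the function with Fourier transform $f^*\mathbf 1_{B_m}$.

The variable
$$
U_k=Y_{k,4}-Y_{k,3}-Y_{k,2}+Y_{k,1}=\varepsilon_{k,4}-\varepsilon_{k,3}-\varepsilon_{k,2}+\varepsilon_{k,1}
$$
has characteristic function $Q=|f_\varepsilon^*|^4$. Fix $\kappa>0$ and $\delta>0$, let $w(x)=(\log(e+|x|))^{-1/2-\delta}$, and define
$$
\hat Q(x)=\frac1N\sum_{k=1}^N\cos(xU_k),\qquad k_N(x)=\frac{\kappa}{w(x)}\sqrt{\frac{\log N}{N}},\qquad \tilde Q=\hat Q\vee k_N. \tag{2}
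$$

### 2.2. Estimation of $f_\alpha$

For the intercept, Mabon (2014, Section 2.2) supposes that Model (1) is also observed at $t_0=0$, and adds the following hypothesis.

- **(A5)** The error distribution is symmetric.

Then $f_\varepsilon^*$ is real, continuous and never zero, so $f_\varepsilon^*=Q^{1/4}$. The estimator is
$$
\hat f_{\alpha,m}(x)=\int_{B_m}e^{-iux}\hat g_\alpha(u)\,d\nu(u),\qquad \hat g_\alpha(u)=\frac{\hat f_Y^*(u)}{\tilde Q(u)^{1/4}}, \tag{3}
$$
where $\hat f_Y^*(u)=N^{-1}\sum_{k=1}^Ne^{iuY_{k,0}}$.

### 2.3. Estimation of $f_\beta$

For the slope, only (A1)–(A4) are assumed. Let
$$
Z_{k,j}=\frac{Y_{k,2j}-Y_{k,2j-1}}\Delta=\beta_k+\frac{\varepsilon_{k,2j}-\varepsilon_{k,2j-1}}\Delta,
\qquad
\hat f_Z^*(u)=\frac2{N(J-4)}\sum_{k=1}^N\sum_{j=3}^{J/2}e^{iuZ_{k,j}}.
$$
The characteristic function of $Z_{k,j}$ is $f_\beta^*(u)Q(u/\Delta)^{1/2}$, which leads to
$$
\hat f_{\beta,m}(x)=\int_{B_m}e^{-iux}\hat g_\beta(u)\,d\nu(u),\qquad \hat g_\beta(u)=\frac{\hat f_Z^*(u)}{\tilde Q(u/\Delta)^{1/2}}. \tag{4}
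$$

## 3. Model selection

The cutoff is selected from $\mathcal M_N=\{1,\dots,N\}$, with ties broken in any measurable way. The penalties are those of Mabon (2014). They involve the weights $\lambda=\Lambda_N$ and $\mu=\Lambda_{N(J-4)}$, where
$$
\Lambda_M(m,y)=\max\left\{\sqrt{8\log(1+m^2y)},\ \frac{16\sqrt2}{3\sqrt M}\log(1+m^2y)\right\}.
$$

Throughout, $C$ denotes a finite constant that may change from line to line. **It depends only on $(\kappa,\delta,\Delta)$, and it is an absolute constant when $\kappa\ge2$.**

### 3.1. Adaptive estimation procedure for $f_\alpha$

Set
$$
\Theta(m)=\int_{B_m}\frac{w^{-2}}{Q^{1/2}}\,d\nu,\qquad \Theta^\alpha(m)=\int_{B_m}\frac{w^{-2}|f_\alpha^*|^2}{Q^2}\,d\nu,
$$
$$
\mathrm{pen}(m)=12\lambda^2(m,\Theta(m))\frac{\Theta(m)}N+16\kappa^2\log(Nm)\frac{\Theta^\alpha(m)}N.
$$
Replacing $Q$ by $\tilde Q$ and $f_\alpha^*$ by $\hat g_\alpha$ defines $\hat\Theta$, $\hat\Theta^\alpha$ and $\widehat{\mathrm{pen}}$. Choose
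$$
\hat m\in\operatorname*{argmin}_{m\in\mathcal M_N}\left\{-\|\hat f_{\alpha,m}\|^2+\widehat{\mathrm{pen}}(m)\right\}. \tag{5}
$$

**Theorem 3.1.** *Under (A1)–(A4), in the setting of Section 2.2, the estimator given by (3) and (5) satisfies*
$$
\mathbb E\|f_\alpha-\hat f_{\alpha,\hat m}\|^2\le C\min_{m\in\mathcal M_N}\left\{\|f_\alpha-f_{\alpha,m}\|^2+\mathrm{pen}(m)\right\}.
$$

### 3.2. Adaptive estimation procedure for $f_\beta$

Set
$$
\Xi(m)=\int_{B_m}\frac{w(u/\Delta)^{-2}}{Q(u/\Delta)}\,d\nu(u),\qquad \Xi^\beta(m)=\int_{B_m}\frac{w(u/\Delta)^{-2}|f_\beta^*(u)|^2}{Q(u/\Delta)^2}\,d\nu(u),
$$
$$
\mathrm{qen}(m)=64\frac mN+16\mu^2(m,\Xi(m))\frac{\Xi(m)}{N(J-4)}+16\kappa^2\log(Nm)\frac{\Xi^\beta(m)}N.
$$
Replacing $Q$ by $\tilde Q$ and $f_\beta^*$ by $\hat g_\beta$ defines $\hat\Xi$, $\hat\Xi^\beta$ and $\widehat{\mathrm{qen}}$. Choose
$$
\hat m\in\operatorname*{argmin}_{m\in\mathcal M_N}\left\{-\|\hat f_{\beta,m}\|^2+\widehat{\mathrm{qen}}(m)\right\}. \tag{6}
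$$

**Theorem 3.2.** *Under (A1)–(A4), the estimator given by (4) and (6) satisfies*
$$
\mathbb E\|f_\beta-\hat f_{\beta,\hat m}\|^2\le C\min_{m\in\mathcal M_N}\left\{\|f_\beta-f_{\beta,m}\|^2+\mathrm{qen}(m)\right\}.
$$

These statements imply the theorems with the same numbers in Mabon (2014), whose right-hand sides carry the additional terms $C/N$ and $C/(N(J-4))+C/N$, respectively. The original proof takes $\kappa$ sufficiently large, and its remainder depends on $\int|f_\beta^*|$ (see Lemmas 5.3 and 5.5 there). Here $\kappa>0$ is arbitrary, and that integral may be infinite.

## 4. Proofs

Sections 4.1–4.4 concern the slope. Section 4.5 gives the substitutions for the intercept.

### 4.1. Preliminaries

Drop the subscript $\beta$ and write $g=f^*$. Let $q,\hat q,\tilde q,\tau,\omega$ be the functions $Q,\hat Q,\tilde Q,k_N,w^{-2}$ evaluated at $u/\Delta$. Put
$$
h=q^{1/2},\qquad \tilde h=\tilde q^{1/2},\qquad r=h/\tilde h,\qquad n=N(J-4)/2\ge N.
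$$
Thus $0<q\le1\le\omega$, $\tilde q=\hat q\vee\tau$ and $\tau^2=\kappa^2\omega(\log N)/N$.

**The numerator.** Define
$$
D(u)=\frac1N\sum_{k=1}^Ne^{iu\beta_k}-g(u),\qquad S=\hat f_Z^*-h\,(g+D),
$$
so that
$$
\hat g=rg+rD+S/\tilde h. \tag{7}
$$
Let $\mathcal G$ be the $\sigma$-field generated by all the $\beta_k$ and $U_k$. Given $\mathcal G$, the $n$ variables $e^{iuZ_{k,j}}$ with $j\ge3$ are independent, with means $h(u)e^{iu\beta_k}$. Their centred average is $S(u)$. Hence $\mathbb E|S|^2\le1/n$, and likewise $\mathbb E|D|^2\le1/N$. The pair $(D,S)$ is independent of $(U_k)_k$, because it involves only the slopes and the errors $\varepsilon_{k,j}$ with $j\ge5$.

**The denominator.** We control it through the single quantity
$$
T=1+|\hat q-q|/\tau,
$$
which depends only on $u$ and $(U_k)_k$. From $\tilde q=\hat q\vee\tau$ we get
$$
q\le\hat q+|\hat q-q|\le\tilde q\,T,\qquad |\tilde q-q|\le|\hat q-q|+\tau=\tau T.
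$$
Both $r$ and $r^2$ lie between $1$ and $q/\tilde q$. Therefore
$$
\frac q{\tilde q}\le T,\qquad r^2\le T,\qquad |r-1|\le\frac{|q-\tilde q|}{\tilde q}\le\frac{\tau T^2}q. \tag{8}
$$
We also have
$$
\mathbb E\,T(u)^4\le C\quad\text{for every }u,\qquad \int_{B_N}\mathbb E(T-2)_+\,d\nu\le C. \tag{9}
$$
The first bound follows from Lemma A.1 applied to $\hat q-q$, since $N\tau^2\ge\kappa^2\log2$. For the second, the same lemma gives
$$
\mathbb E(T-2)_+\le\tau^{-2}\,\mathbb E\big(|\hat q-q|^2-\tau^2\big)_+\le Ce^{-N\tau^2/4}=CN^{-\kappa^2\omega/4}.
$$
If $\kappa\ge2$, the integral of $N^{-\kappa^2\omega/4}$ over $B_N$ is at most $1$. For any $\kappa>0$ it is at most $\int_{\mathbb R}2^{-\kappa^2\omega/4}d\nu$, which is finite because $\omega(u)/\log|u|\to\infty$ as $|u|\to\infty$.

**The penalty.** Write $p=p_1+p_2+p_3$ for $\mathrm{qen}$ and its three terms, and $\hat p=p_1+\hat p_2+\hat p_3$ for $\widehat{\mathrm{qen}}$. The middle terms are the values of the increasing function $F_m(y)=8\mu^2(m,y)y/n$ at
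$$
\Xi(m)=\int_{B_m}\omega h^{-2}d\nu\qquad\text{and}\qquad\hat\Xi(m)=\int_{B_m}\omega\tilde h^{-2}d\nu.
$$
The definition of $\mu$ and the inequality $\log(1+tx)\le t\log(1+x)$, for $t\ge1$ and $x\ge 0$, give
$$
F_m(y)\ge\frac{64}n\,y\log(1+m^2y),\qquad F_m(ty)\le t^3F_m(y)\quad(t\ge1). \tag{10}
$$
Since $\log N\le\log(Nm)\le2\log N$ on $\mathcal M_N$,
$$
p_3(m)\ge16\int_{B_m}\frac{\tau^2|g|^2}{q^2}\,d\nu,\qquad \hat p_3(m)\le32\int_{B_m}\frac{\tau^2|\hat g|^2}{\tilde q^2}\,d\nu. \tag{11}
$$
Finally, $\Xi(m)\ge\int_{B_m}h^{-2}d\nu\ge1$, so (10) gives $p_2(m)\ge(2/n)\int_{B_m}h^{-2}d\nu$. Consequently,
$$
\int_{B_m}\left(\frac1N+\frac1{nh^2}+\frac{\tau^2|g|^2}{q^2}\right)d\nu\le p(m). \tag{12}
$$

### 4.2. Proof of Theorem 3.2

We use two bounds, proved in Sections 4.3 and 4.4. The first concerns a fixed cutoff.

**Lemma 4.1.** *For every $m\in\mathcal M_N$,*
$$
\mathbb E\|f_m-\hat f_m\|^2+\mathbb E\,\hat p(m)\le Cp(m).
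$$

The second holds for all cutoffs at once, but concerns only the last two terms of (7).

**Proposition 4.2.** *There is a random variable $R\ge0$ with $\mathbb ER\le C(1+\|f\|^2\log N)/N$ such that, for all $m\in\mathcal M_N$,*
$$
\int_{B_m}\left(r^2|D|^2+\frac{|S|^2}{\tilde h^2}\right)d\nu\le\frac5{16}\big(p_1(m)+\hat p_2(m)\big)+R.
$$

Fix $m\in\mathcal M_N$ and let $X=\|\hat f_{\hat m}-\hat f_m\|^2$, which is finite because $\hat g$ is bounded.

If $\hat m\le m$, then (6) gives $X=\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\hat p(m)$.

If $\hat m>m$, then $X=\|\hat f_{\hat m}\|^2-\|\hat f_m\|^2$, and (6) gives $\hat p(\hat m)\le\hat p(m)+X$. By (7), (8) and Proposition 4.2 at $\hat m$,
$$
X=\int_{B_{\hat m}\setminus B_m}|\hat g|^2d\nu\le3\int_{B_m^c}T|g|^2d\nu+\frac{15}{16}\big(\hat p(m)+X\big)+3R.
$$

In both cases, therefore,
$$
X\le48\int_{B_m^c}T|g|^2d\nu+15\,\hat p(m)+48R.
$$
The domain of this integral is deterministic, so by (9) its expectation is at most $C\|f-f_m\|^2$. Moreover,
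$$
\|f-\hat f_{\hat m}\|^2\le2\|f-f_m\|^2+2\|f_m-\hat f_m\|^2+2X.
$$
Taking expectations and applying Lemma 4.1, we obtain
$$
\mathbb E\|f-\hat f_{\hat m}\|^2\le C\left(\|f-f_m\|^2+p(m)+\frac{1+\|f\|^2\log N}N\right).
$$
The last term is absorbed by the first two. Indeed, (12) gives $1/N\le p(m)$ and
$$
\frac{\log N}N\|f\|^2\le\|f-f_m\|^2+\kappa^{-2}\int_{B_m}\tau^2|g|^2d\nu\le\|f-f_m\|^2+\kappa^{-2}p(m).
$$
Minimizing over $m$ proves the theorem. $\square$

*Remark.* The argument uses only the nonnegativity of $\hat p_3$ and an upper bound on its mean. The theorem thus remains true, with the same right-hand side, if $\hat p_3$ is deleted from criterion (6).

### 4.3. Proof of Lemma 4.1

Let $A=\tau|g|/q+|D|+|S|/h$. It is independent of $T$, and (12) gives $\int_{B_m}\mathbb EA^2\,d\nu\le3p(m)$. From (7), (8) and $\tau\le\tilde q$,
$$
|\hat g-g|\le T^2A,\qquad \frac{\tau|\hat g|}{\tilde q}\le T^2A.
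$$
Hence, by (11) and (9),
$$
\mathbb E\|f_m-\hat f_m\|^2+\mathbb E\,\hat p_3(m)\le33\int_{B_m}\mathbb ET^4\;\mathbb EA^2\,d\nu\le Cp(m).
$$

Since $p_1$ is deterministic, only $\hat p_2$ remains. Let $\bar T\ge1$ be the average of $T$ under the deterministic probability measure $\omega h^{-2}d\nu/\Xi(m)$ on $B_m$. The bound $r^2\le T$ gives $\hat\Xi(m)\le\bar T\,\Xi(m)$. By (10), Jensen's inequality and (9),
$$
\mathbb E\,\hat p_2(m)\le p_2(m)\,\mathbb E\bar T^3\le p_2(m)\sup_u\mathbb E\,T(u)^3\le Cp_2(m).\qquad\square
$$

### 4.4. Proof of Proposition 4.2

**The term in $S$.** Put
$$
s_m=\frac4n\log\big(1+m^2\hat\Xi(m)\big),\qquad R_1=\sum_{m=1}^N\int_{B_m}\frac{(|S|^2-s_m)_+}{\tilde h^2}\,d\nu.
$$
Since $\int_{B_m}\tilde h^{-2}d\nu\le\hat\Xi(m)$, the first inequality in (10) yields
$$
\int_{B_m}\frac{|S|^2}{\tilde h^2}\,d\nu\le s_m\hat\Xi(m)+R_1\le\frac1{16}\hat p_2(m)+R_1. \tag{13}
$$
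Both $s_m$ and $\tilde h$ are $\mathcal G$-measurable. Lemma A.1, applied conditionally at each frequency, gives
$$
\mathbb E[R_1\mid\mathcal G]\le\frac{16}n\sum_{m=1}^N\frac{\hat\Xi(m)}{1+m^2\hat\Xi(m)}\le\frac{16}n\sum_{m\ge1}\frac1{m^2}\le\frac{32}N.
$$

**The term in $D$.** Fix $d\ge1$ and set
$$
H_{kl}=\int_{B_d}\big(e^{iu\beta_k}-g(u)\big)\overline{\big(e^{iu\beta_l}-g(u)\big)}\,d\nu(u),\qquad W_d=\frac2{N^2}\sum_{k<l}H_{kl}.
$$
As $B_d$ is symmetric, $H_{kl}$ is real and equals $H_{lk}$. Also $H_{kk}\le4d$. Expanding the square and using $x\le a+x^2/(4a)$ with $a=d/N$, we get
$$
\int_{B_d}|D|^2d\nu\le\frac{4d}N+W_d\le\frac{5d}N+\frac{NW_d^2}{4d}. \tag{14}
$$

The variable $H_{12}$ is obtained from $K=\int_{B_d}e^{iu(\beta_1-\beta_2)}d\nu(u)$ by centring conditionally on $\beta_2$, and then conditionally on $\beta_1$. Neither step increases the second moment, so
$$
\mathbb EH_{12}^2\le\mathbb E|K|^2=\int_{B_d}\int_{B_d}|g(u-v)|^2\,d\nu(u)\,d\nu(v)\le d\,\|f\|^2.
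$$
For $k<l$, the variable $H_{kl}$ has mean zero given either $\beta_k$ or $\beta_l$. The terms of $W_d$ are therefore orthogonal, and
$$
\mathbb EW_d^2=\frac4{N^4}\binom N2\,\mathbb EH_{12}^2\le\frac{2d\,\|f\|^2}{N^2}. \tag{15}
$$

Let $\mathcal D=\{1,2,4,\dots\}\cap[1,2N)$ and
$$
R_2=\sum_{d\in\mathcal D}\frac{NW_d^2}{2d}+\int_{B_N}(T-2)_+|D|^2d\nu.
$$
The set $\mathcal D$ has at most $2+\log_2N$ elements. By (15), (9) and the independence of $T$ and $D$,
$$
\mathbb ER_2\le\frac{(2+\log_2N)\|f\|^2+C}N.
$$
Given $m\in\mathcal M_N$, choose $d\in\mathcal D$ with $m\le d<2m$. Since $r^2\le2+(T-2)_+$ and $B_m\subset B_d$, inequality (14) gives
$$
\int_{B_m}r^2|D|^2d\nu\le\frac{10d}N+R_2\le\frac{20m}N+R_2=\frac5{16}p_1(m)+R_2. \tag{16}
$$
Adding (13) and (16) proves the proposition with $R=R_1+R_2$. $\square$

### 4.5. Proof of Theorem 3.1

Take $f=f_\alpha$ and $\hat g=\hat g_\alpha$. In Section 4.1, evaluate $Q,\hat Q,\tilde Q,k_N,w^{-2}$ at $u$ instead of $u/\Delta$, and set
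$$
h=q^{1/4},\qquad\tilde h=\tilde q^{1/4},\qquad n=N,\qquad D=0,\qquad S=\hat f_Y^*-hg.
$$
Let $\mathcal G$ be generated by the $U_k$. By (A5), $h=f_\varepsilon^*$. Thus $S(u)$ is the centred average of the $N$ independent variables $e^{iuY_{k,0}}$, which are independent of $\mathcal G$. Again $r=h/\tilde h$ and $r^2$ lie between $1$ and $q/\tilde q$. So (7)–(9) hold.

For the penalty, take $p=\mathrm{pen}$, $\hat p=\widehat{\mathrm{pen}}$, $p_1=0$ and $F_m(y)=12\lambda^2(m,y)y/N$, with $\Theta,\hat\Theta$ in place of $\Xi,\hat\Xi$. Then (10) and (11) hold as before. So does (12), because now $1/N\le1/(nh^2)$, and $p_2$ covers both of these terms.

Sections 4.2 and 4.3 now apply unchanged, with (5) in place of (6). Since $D=0$, Proposition 4.2 follows from (13) alone, with $R=R_1$. $\square$

## Appendix A.

Hoeffding's inequality (Hoeffding, 1963, Theorem 2) states that the centred average $V$ of $n$ independent random variables with values in $[-1,1]$ satisfies $\mathbb P(|V|>t)\le2e^{-nt^2/2}$ for all $t\ge0$.

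**Lemma A.1.** *Let $X_1,\dots,X_n$ be independent complex random variables of modulus at most $1$, and let $V=n^{-1}\sum_{k=1}^n(X_k-\mathbb EX_k)$. Then, for every $s\ge0$,*
$$
\mathbb E\big(|V|^2-s\big)_+\le\frac{16}n\,e^{-ns/4},\qquad \mathbb E|V|^4\le\frac{128}{n^2}.
$$

*Proof.* Hoeffding's inequality for the real and imaginary parts gives $\mathbb P(|V|^2>t)\le4e^{-nt/4}$. Integrate this bound over $(s,\infty)$ for the first claim, and against $2t\,dt$ over $(0,\infty)$ for the second. $\square$
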